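\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tmin}{t_{\min}}
\newcommand{\tad}{t_{\mathrm{ad}}}
\newcommand{\trd}{t_{\mathrm{rd}}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\begin{document}
\title{Adaptive Sequence Reconstruction over Coloring Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coloring channel keeps the entries of a $q$-ary sequence that belong to a chosen set of $c$ symbols. If the colorings are fixed in advance, reconstructing every sequence requires a covering design, and hence $\Theta(q^2/c^2)$ colorings. We ask how far this number can be lowered when each coloring may depend on the earlier outputs. For all $2\le c\le q$ and all lengths $n\ge q$, we determine the adaptive optimum up to an absolute constant factor. The lower bound holds even for a uniformly random sequence. In this range, adaptivity saves more than a constant factor exactly when $n=o(q^2\min\{1,\log(2q/c)/c\})$. We also find the leading constant for zero-error randomized strategies when $c\to\infty$, $c=q^{o(1)}$, $n/q\to\infty$ and $n=q^{\alpha+o(1)}$ with $1\le\alpha<2$. The optimal expected number of colorings is then $(\min\{1/2,2-\alpha\}+o(1))\,n\log q/(c\log c)$, with a transition at $\alpha=3/2$.
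\end{abstract}

\section{Introduction}
In fluorescence-based protein identification, a few types of amino acids are labeled, and a nanopore reports the order in which the labeled ones pass \cite{ohayon}. Bariffi, Wachter-Zeh and Yaakobi \cite{bwy} modeled such a measurement by a \emph{coloring channel}. It is specified by a set of $c$ symbols of a $q$-ary alphabet, and it deletes all other symbols from the input. They proved that a fixed family of colorings determines every input if and only if every two symbols share a coloring. The least number of colorings is therefore the covering number $\tmin(q,c)=\Theta(q^2/c^2)$.

Later work has concentrated on families that leave some pair uncovered. Yu and Schwartz \cite{ys} computed the capacity of several such families. Bariffi, Cohen, Wachter-Zeh and Yaakobi \cite{bcwy} and Yu, Ge and Schwartz \cite{ygs} expressed the capacity of any family through trace monoids and studied the families that maximize it. These works fix the colorings before any output is seen. Adaptive reconstruction of sequences has been studied for substring and subsequence queries \cite{skiena,rr}, but, to our knowledge, not for coloring channels.

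In this paper, each coloring may be chosen after seeing the earlier outputs. The closest earlier work is on sorting. If every symbol occurs exactly once, a coloring acts as a device that sorts $c$ objects. Beigel and Gill \cite{bg} showed that sorting $N\ge c$ objects takes $\Theta(N\log N/(c\log c))$ uses of such a device. Gelles, Lotker and Mallmann-Trenn \cite{glm} treated one and two rounds and related the one-round case to designs. For sequences of length $n\ge q$, the results of \cite{bwy,bg} place the adaptive optimum between
\begin{equation}\label{eq:old}
\Omega\Big(\frac{q\log q}{c\log c}\Big)\qquad\text{and}\qquad O\Big(\min\Big\{\frac{q^2}{c^2},\ \frac{n\log n}{c\log c}\Big\}\Big).
\end{equation}
The counting argument for sorting does not close this gap. A coloring orders \emph{all} occurrences of its symbols, so it compares entries in many parts of the sequence at once and can have far more than $c!$ outputs. The question is how much of this parallelism can be put to use.

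We address three problems. First, we determine the adaptive optimum up to an absolute constant factor for all $2\le c\le q\le n$ (Theorem~\ref{thm:order}). Neither bound in \eqref{eq:old} is tight in general. For instance, for $c=\sqrt q$ and $n=q^{3/2}$ they read $\Omega(\sqrt q)$ and $O(q)$, while the answer is $\Theta(q(\log\log q)^2/\log q)$. Second, we deduce the length from which covering designs cannot be improved by more than a constant factor (Corollary~\ref{cor:threshold}). Third, we find the leading constant in two regimes. One is $c=2$ with $q^{3/2}\le n=o(q^2)$ (Theorem~\ref{thm:two}). The other concerns randomized strategies with $c\to\infty$, $c=q^{o(1)}$, $n/q\to\infty$ and $n=q^{\alpha+o(1)}$, $1\le\alpha<2$ (Theorem~\ref{thm:sharp}). There, for $\alpha\le3/2$, the parallelism is worth exactly a factor of two: the cost per entry is asymptotically half of that of sorting a permutation of the alphabet.

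\section{Problem Statements}\label{sec:problems}
Logarithms are to base $2$. Let $\A_q=\{0,\dots,q-1\}$, and assume throughout that $2\le c\le q\le n$. As in \cite{bwy}, a \emph{$c$-coloring} is a set $I\subseteq\A_q$ of size $c$, and $\bfy_I(\bfx)$ is the subsequence of $\bfx\in\A_q^n$ formed by the entries that lie in $I$. We say that $I$ \emph{covers} a pair of symbols if it contains both. Our constructions also use smaller sets, which can be padded to size $c$.

A \emph{strategy} knows $n$, $q$ and $c$. It chooses colorings one after another, observes $\bfy_I(\bfx)$ after each choice $I$, and finally names a sequence. Let $\tad(n,q,c)$ be the least $t$ such that a deterministic strategy reconstructs every $\bfx\in\A_q^n$ with at most $t$ colorings. Let $\trd(n,q,c)$ be the least $t$ such that a randomized strategy that never errs uses at most $t$ colorings in expectation on every $\bfx$. Then
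\[
\trd(n,q,c)\le\tad(n,q,c)\le\tmin(q,c).
\]

\begin{example}
Let $q=4$ and $c=2$, and start with $\{0,1\}$, $\{1,2\}$ and $\{2,3\}$. The outputs $(0,0,1)$, $(1,2,2)$, $(2,2,3)$ force $\bfx=(0,0,1,2,2,3)$, and the strategy can stop. If the second output is $(2,2,1)$ instead, the order of the $0$'s and $2$'s is still open, and $\{0,2\}$ is a useful next coloring.
\end{example}

For $n\ge q(q-1)$, all three numbers are equal. Indeed, there is then a sequence in which every two distinct symbols are adjacent somewhere, and swapping an adjacent pair that has not been covered changes no output. For shorter sequences we ask the following.

\begin{problem}\label{p:order}
Find the order of magnitude of $\tad(n,q,c)$ and $\trd(n,q,c)$, uniformly in $n$, $q$ and $c$.
\end{problem}
\begin{problem}\label{p:threshold}
Find the lengths $n$ for which $\tad(n,q,c)$ is of smaller order than $\tmin(q,c)$.
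\end{problem}
\begin{problem}\label{p:constant}
Find the leading constant of the optimal number of colorings.
\end{problem}

We solve Problems~\ref{p:order} and~\ref{p:threshold} in Section~\ref{sec:order}, and two cases of Problem~\ref{p:constant} in Section~\ref{sec:constant}. The answers use the parameters
\[
Q=\frac qc,\qquad \ell=\log(2Q),\qquad \rho=\min\{c,\ell\},\qquad n^*=\frac{q^2\rho}{c},\qquad D=\log\frac{2n^*}{n}.
\]
Note that $\ell\ge\rho\ge1$ and $q\le n^*\le q^2$. We define
\begin{equation}\label{eq:F}
F=F(n,q,c)=
\begin{cases}
\dfrac nc\,\min\Big\{1+\dfrac{D}{\log c},\ \dfrac Dc+\dfrac{D^2}{\ell}\Big\}, & n\le n^*,\\[2mm]
Q^2, & n>n^*.
\end{cases}
\end{equation}

We identify the $j$-th occurrence of a symbol $a$ in $\bfx$ with the pair $(a,j)$ and call it an \emph{entry}. All our strategies begin with $\ceil Q$ colorings whose union is $\A_q$. These reveal the number $n_a$ of occurrences of each symbol $a$, and it remains to sort the $n$ entries by their positions. The entries of one symbol already form a sorted list, and a coloring sorts all entries whose symbols it contains. We will use two simple facts, in which $h=\floor{c/2}\ge c/3$.
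\begin{itemize}
\item[(a)] For $U,V\subseteq\A_q$, all pairs in $U\times V$ can be covered with $\ceil{|U|/h}\ceil{|V|/h}$ colorings, by cutting both sets into pieces of size at most $h$. Together with $\tmin(q,c)\ge\binom q2/\binom c2\ge Q^2$, this gives $\tmin(q,c)=\Theta(Q^2)$.
\item[(b)] Sets of at most $c$ symbols each, of total size $N$, fit into at most $2N/c+1$ colorings. To see this, unite two sets of size at most $c/2$ for as long as possible. In particular, sets of at most $c$ entries each, of total size $N$, can be sorted with this many colorings.
\end{itemize}

\section{The Number of Adaptive Colorings}\label{sec:order}
In this section we show that $F$ is the answer to Problem~\ref{p:order}. All implied constants in this section are absolute. We begin with some estimates on the parameters.

\begin{lemma}\label{lem:par}
If $n\le n^*$, then $1\le D\le2\ell$, $\ceil{\log(n/c)}\le3\ell$, $F\ge Q/2$, and
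\begin{equation}\label{eq:par}
\frac{n}{c\rho}=2^{1-D}Q^2\le F\le4D^22^{-D}Q^2 .
\end{equation}
\end{lemma}
\begin{proof}
The first two claims follow from $2\le2^D\le2n^*/q=2^\ell\rho\le2^{2\ell}$ and $n/c\le Q^2\rho\le2^{3\ell-2}$. The equality in \eqref{eq:par} is the definition of $D$. The inequalities hold because the minimum in \eqref{eq:F} lies between $1/\rho$ and $2D^2/\rho$. If $D\ge\ell/2$, this minimum is at least $1/2$, so $F\ge Q/2$. Otherwise \eqref{eq:par} gives $F\ge2^{\ell-D}Q\ge Q$.
\end{proof}

Our strategy reconstructs the sequence on small parts of the alphabet and then merges the results. We merge through sampled sublists, an idea familiar from parallel sorting \cite{valiant,cole}.

\begin{lemma}\label{lem:merge}
Let $k\ge2$, and consider at most $k$ disjoint sorted lists with $N$ entries in total. Let $Z_j$ be the set of entries whose rank in their own list is divisible by $2^j$. Given the order of $Z_{j+1}$, one can name sets of at most $4k$ entries each, of total size at most $3N2^{-j}$, such that sorting each of them determines the order of $Z_j$.
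\end{lemma}
\begin{proof}
We have $|Z_j|\le N2^{-j}$. If $|Z_j|\le4k$, take the single set $Z_j$. Otherwise restrict the lists to $Z_j$, and call the entries of $Z_{j+1}$ \emph{sampled}. These are the entries of even rank in the restricted lists. The entries of ranks $k,2k,\dots$ in $Z_{j+1}$ cut the order into at most $|Z_j|/(2k)+1$ closed intervals $[s,s']$, where the outermost endpoints are $\pm\infty$. Each interval contains at most $k+1$ sampled entries.

The predecessor and the successor of an unsampled entry in its list are sampled, or are taken to be $-\infty$ and $+\infty$ when absent. Call the entry a \emph{candidate} for $[s,s']$ if its predecessor is before $s'$ and its successor is after $s$. This can be decided from the order of $Z_{j+1}$, and every unsampled entry in $[s,s']$ is a candidate. Any two candidates from one list are separated by a sampled entry of that list that lies in $[s,s']$. Hence there are at most $k+(k+1)$ candidates.

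For each interval, take the set of its sampled entries and its candidates. It has at most $3k+2\le4k$ elements, and the total size is at most $2|Z_j|+4k\le3|Z_j|$. Two consecutive entries of $Z_j$ lie in a common interval, so sorting these sets determines the order of $Z_j$.
\end{proof}

\begin{corollary}\label{cor:merge}
Suppose that $N$ entries are split into groups, each consisting of at most $W$ sorted lists. Then all groups can be sorted deterministically with a total of $O\big((1+N/c)(1+\log W/\log c)\big)$ colorings.
\end{corollary}
\begin{proof}
For $c<8$ use ordinary two-way merging, and for $N\le c$ use one coloring. Otherwise let $k=\floor{c/4}$. We perform $\ceil{\log W/\log k}$ stages. A stage merges the lists of each group $k$ at a time, and all its merges run together. Put $j_0=\ceil{\log(N/c)}$. The sets $Z_{j_0}$ of all the merges have at most $c$ entries in total, so one coloring sorts them. We then apply Lemma~\ref{lem:merge} in \emph{rounds} $j=j_0-1,\dots,0$. By (b), the stage costs at most $1+\sum_{j<j_0}(6N2^{-j}/c+1)=O(N/c)$ colorings.
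\end{proof}

So far a coloring has only been used to sort $c$ entries. The next lemma lets each symbol of a coloring take part in several unrelated comparisons. Its proof groups vertices by common neighborhoods, as in the decompositions of graphs into complete bipartite graphs of \cite{lupanov,fm}.

\begin{lemma}\label{lem:cover}
For every real $u\ge1$, any $E$ pairs of symbols can be covered with
\[
O\Big(\frac Ec\Big(\frac1c+\frac u\ell\Big)+2^{-u}Q^2+1\Big)
\]
colorings.
\end{lemma}
\begin{proof}
If $\ell\le7u$, put $h$ pairs in each coloring. Assume $\ell>7u$, so that $Q\ge2^u$, and let
\[
p=\ceil{2^{-u}Q}\le2^{1-u}Q,\qquad r=\min\{h,\floor{\ell/(7u)}\}\ge1 .
\]
Split $\A_q$ into $p$ parts of size at most $\ceil{q/p}\le2^{u+1}c$. Since $\floor{h/r}\ge c/(6r)$, each part can be split into $\floor{13r2^u}$ pieces, possibly empty, of size at most $\floor{h/r}$. Let $\mathcal F$ be the family of all unions of $r$ pieces of the same part. Its members have size at most $h$, and
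\[
|\mathcal F|\le p\,(13e\,2^u)^r\le p\,2^{7ur}\le2pQ .
\]

Orient the given pairs arbitrarily. For each symbol $a$ and each part, cut the out-neighbors of $a$ in that part into sets of size $r$ and at most one smaller set. This splits the pairs into at most $E/r+qp$ stars. The leaves of each star lie in some member of $\mathcal F$, to which we assign the star. If a member receives $m$ stars, adding their centers to it, $h$ at a time, covers them with $\ceil{m/h}$ colorings. The total is at most
\[
\frac{E/r+qp}{h}+2pQ=O\Big(\frac{E}{cr}+2^{-u}Q^2\Big),
\]
and $1/r=O(1/c+u/\ell)$.
\end{proof}

\begin{proposition}\label{prop:upper}
We have $\tad(n,q,c)=O(F)$.
\end{proposition}
\begin{proof}
For $n>n^*$ use a covering design. Let $n\le n^*$, and split $\A_q$ into $W=2^{\ceil D}$ sets of size at most $\ceil{q/W}$. Cover all pairs inside each set, by (b) if $\ceil{q/W}\le c$ and by (a) otherwise. This takes $O(Q+Q^2/W)$ colorings, which is $O(F)$ by Lemma~\ref{lem:par}. It remains to merge $W$ sorted lists, and we use the better of two methods.

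The first is Corollary~\ref{cor:merge}, which costs $O\big(\frac nc(1+D/\log c)\big)$ colorings.

The second performs $\ceil D$ stages as in the proof of Corollary~\ref{cor:merge}, but with $k=2$. In round $j$ the sets have at most $8$ entries each, so they contain $O(2^{-j}n)$ pairs of entries in total. We cover the corresponding pairs of symbols by Lemma~\ref{lem:cover} with $u=D+j$. There are at most $3\ell$ rounds, and $2^{-D}Q^2\le\frac nc(1/c+1/\ell)$ by \eqref{eq:par}. Hence a stage costs
\[
1+\sum_{0\le j<3\ell}O\Big(\frac{n}{2^jc}\Big(\frac1c+\frac{D+j}{\ell}\Big)+2^{-D-j}Q^2+1\Big)
=O\Big(\frac nc\Big(\frac1c+\frac D\ell\Big)+\ell\Big).
\]
All stages together cost $O\big(\frac nc(D/c+D^2/\ell)+\ell^2\big)$, and $\ell^2=O(Q)=O(F)$.
\end{proof}

We now turn to the lower bound, for which $\bfx$ is uniformly distributed on $\A_q^n$. The idea is to tell the strategy the position of every entry up to a short window. Most comparisons made by a coloring then have a known outcome.

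Fix an integer $L$ with $2\le L\le n$, and take $M=\floor{n/L}$ disjoint \emph{windows} of $L$ consecutive positions. The \emph{content} of a window is the multiset of its symbols. For a $c$-coloring $I$, let $m_i(I)$ be the number of positions in window $i$ whose symbol lies in $I$.

\begin{lemma}\label{lem:count}
Declare some windows \emph{active}, by a rule that depends only on the contents of the windows and selects only windows with $L$ distinct symbols. Let $g$ be their number, and let $\eta,w\ge0$. Suppose that, with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
g\log(L!)\ge\eta\qquad\text{and}\qquad\sum_{i\text{ active}}\log\big(m_i(I)!\big)\le w\ \text{ for every $c$-coloring $I$}.
\end{equation}
Then any strategy that uses at most $t$ colorings names $\bfx$ with probability at most $\delta+2^{tw-\eta}$.
\end{lemma}
\begin{proof}
By averaging, we may assume that the strategy is deterministic. Permuting symbols inside active windows preserves all contents. These permutations therefore partition $\A_q^n$ into classes, on each of which the active windows and the numbers $m_i(I)$ are constant. A class has $(L!)^g$ elements. Within a class, $\bfy_I(\bfx)$ is determined by the order of the symbols of $I$ in each active window. So on a class that satisfies \eqref{eq:event}, every coloring has at most $2^w$ outputs. The strategy then has at most $2^{tw}$ possible runs on this class, and it is correct on at most $2^{tw}$ of its at least $2^\eta$ elements.
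\end{proof}

To verify \eqref{eq:event} we must control all colorings simultaneously. Put
\[
X(I)=|\{i: m_i(I)\ge2\}|,\qquad Y(I)=\sum_{i=1}^M\max\{m_i(I)-2,0\}.
\]

\begin{lemma}\label{lem:tail}
Let $n\le n^*$ and $L\le\min\{2^D,Q\}$. With probability at least $1-2^{-c\ell}$, every $c$-coloring $I$ satisfies
\[
X(I)\log\frac{2^D}{L}+Y(I)\log\frac QL\le6c\ell .
\]
\end{lemma}
\begin{proof}
Let $z=2^D/L$ and $v=Q/L$. For a fixed $I$, the variables $m_i(I)$ are independent, and $\Pr[m_i(I)=m]\le(L/Q)^m/m!$. Thus each window contributes to $\E[z^{X(I)}v^{Y(I)}]$ a factor of at most
\[
1+\sum_{m\ge2}zv^{m-2}\frac{(L/Q)^m}{m!}\le1+\frac{zL^2}{Q^2}.
\]
It follows that $\E[z^{X(I)}v^{Y(I)}]\le\exp(znL/Q^2)=\exp(2c\rho)\le2^{3c\ell}$. By Markov's inequality, $I$ violates the claim with probability at most $2^{-3c\ell}$. There are at most $(eQ)^c\le2^{2c\ell}$ colorings.
\end{proof}

We can now answer Problem~\ref{p:order}.

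\begin{theorem}\label{thm:order}
For all $2\le c\le q\le n$, both $\tad(n,q,c)$ and $\trd(n,q,c)$ are $\Theta(F(n,q,c))$. Moreover, if a strategy uses at most $t$ colorings and reconstructs a uniformly random $\bfx\in\A_q^n$ with probability at least $1/2$, then $t=\Omega(F(n,q,c))$.
\end{theorem}
\begin{proof}
A strategy that never errs, stopped at twice its expected number of colorings, succeeds with probability at least $1/2$. By Proposition~\ref{prop:upper}, it therefore suffices to prove the last statement.

Assume first that $n\le n^*$ and $D\ge16$. Then $\ell\ge8$ and $n\ge256$. Let $L=\floor{2^{D/8}}$. Call a window active if its symbols are distinct and no two of them occur together in another window. A given window is inactive with probability at most
\[
\frac{L^2}{2q}+\frac{L^2}{2}\cdot\frac nL\cdot\frac{L^2}{q^2}\le\frac{nL^3}{q^2}\le2^{1-5D/8}\le2^{-9},
\]
where we used $n\ge q$ and $n^*\le q^2$. So with probability at least $1-2^{-8}$ we have $g\ge M/2\ge n/(4L)$. Since $\log(L!)\ge(L/2)\log L$ and $\log L\ge D/16$, this gives
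\[
g\log(L!)\ge\eta:=nD/128\ge32 .
\]

We bound the sum in \eqref{eq:event} in two ways. A pair of symbols lies in at most one active window and $\log(m!)\le\binom m2$, so the sum is at most $\binom c2$. Next, $\log(2^D/L)\ge7D/8$ and $\log(Q/L)\ge\ell-1-\ell/4\ge\ell/2$. By Lemma~\ref{lem:tail}, with probability at least $1-2^{-16}$ every $I$ has $X(I)\le7c\ell/D$ and $Y(I)\le12c$. In an active window, $m=m_i(I)$ is at most $\min\{c,L\}$. If $m\ge2$, then $\log(m!)\le1+(m-2)\min\{\log c,D\}$. Thus Lemma~\ref{lem:count} applies with $\delta=1/4$ and
\[
w=\min\Big\{c^2,\ \frac{7c\ell}{D}+12c\min\{\log c,D\}\Big\}.
\]
Success with probability $1/2$ forces $tw\ge\eta-2\ge\eta/2$, and so
\[
t=\Omega\Big(\frac nc\max\Big\{\frac Dc,\ \min\Big\{\frac{D^2}{\ell},\ 1+\frac{D}{\log c}\Big\}\Big\}\Big)=\Omega(F).
\]

In the remaining case $n>2^{-15}n^*$, and $F=O(Q^2)$ by \eqref{eq:F} and \eqref{eq:par}. Let $n'=\floor{2^{-15}n^*}$. If $n'<q$, then $Q\le n^*/q<2^{15}$, and the claim holds because at least one coloring is needed. Otherwise we obtain a strategy for length $n'$ by appending a known, uniformly random suffix and simulating the given strategy. It also succeeds with probability at least $1/2$. The value of $D$ for length $n'$ lies in $[16,17]$, so the first case and \eqref{eq:par} give $t=\Omega(F(n',q,c))=\Omega(Q^2)$.
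\end{proof}

Theorem~\ref{thm:order}, \eqref{eq:par} and (a) immediately give the answer to Problem~\ref{p:threshold}.

\begin{corollary}\label{cor:threshold}
Along any sequence of parameters with $2\le c\le q\le n$, we have $\tad(n,q,c)=o(\tmin(q,c))$ if and only if
\[
n=o\Big(q^2\min\Big\{1,\frac{\log(2q/c)}{c}\Big\}\Big).
\]
The same holds for $\trd(n,q,c)$.
\end{corollary}

\section{Strategies Achieving the Optimal Constant}\label{sec:constant}
In this section we address Problem~\ref{p:constant}. We start with colorings of size two, for which the hard sequences can be given explicitly.

\begin{theorem}\label{thm:two}
For $q\le n\le q^2$,
\[
n\log\min\{\sqrt q,\,q^2/n\}-O(n)\le\trd(n,q,2)\le\tad(n,q,2)\le n\log(q^2/n)+O(n).
\]
In particular, both numbers equal $n\log(q^2/n)+O(n)$ when $q^{3/2}\le n\le q^2$.
\end{theorem}
\begin{proof}
Split the alphabet evenly into $W=2^{\ceil{\log(q^2/n)}}$ sets, and use all the at most $q^2/(2W)\le n/2$ pairs inside them. Then merge the resulting lists in $\log W$ stages of at most $n$ comparisons each. This proves the upper bound.

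For the lower bound, let $L=\floor{\min\{\sqrt q,q^2/n\}/4}$. We may assume $L\ge3$. Choose a prime $p$ with $q/(2L)\le p\le q/L$. Then $L\le p$, and we may view $\{1,\dots,L\}\times\mathbb F_p$ as a subset of $\A_q$. The $p^2$ lines $\{(i,a+bi):1\le i\le L\}$, where $a,b\in\mathbb F_p$, pairwise share at most one symbol. Moreover, $p^2\ge q^2/(4L^2)\ge n/L$. Fill each of the $\floor{n/L}$ windows with its own fixed line, in uniformly random order, and fix the remaining positions. Every $2$-coloring has at most two outputs on these sequences. Hence the expected number of colorings is at least the entropy of the sequence, which is $\floor{n/L}\log(L!)\ge(n-L)\log(L/e)=n\log L-O(n)$.
\end{proof}

For growing $c$ we can determine the constant on both sides of $n=q^{3/2}$. From now on $q\to\infty$, and $c$ and $n$ depend on $q$ in such a way that
\begin{equation}\label{eq:regime}
c\to\infty,\qquad\frac{\log c}{\log q}\to0,\qquad\frac nq\to\infty,\qquad\frac{\log n}{\log q}\to\alpha\in[1,2).
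\end{equation}
We write
\[
\Lambda=\frac{n\log q}{c\log c},\qquad\gamma=\min\Big\{\frac12,\,2-\alpha\Big\},
\]
and note that $n/c=o(\Lambda)$.

\begin{proposition}\label{prop:sharplower}
Assume \eqref{eq:regime} and fix $0<\gamma'<\gamma$. A strategy that uses at most $\gamma'\Lambda$ colorings reconstructs a uniformly random $\bfx\in\A_q^n$ with probability $o(1)$.
\end{proposition}
\begin{proof}
Fix $\lambda$ with $\gamma'<\lambda<\gamma$, and let $L=\floor{q^\lambda}$. Call a window active if its symbols are distinct. This fails with probability at most $L^2/q=o(1)$. By Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:entropy}
g\log(L!)\ge(\lambda-o(1))\,n\log q .
\end{equation}
We have $D=(2-\alpha+o(1))\log q$ and $\ell=(1+o(1))\log q$. Since $\lambda<2-\alpha\le1$, Lemma~\ref{lem:tail} yields a constant $C_1$ such that, with probability $1-o(1)$, every $I$ satisfies
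\begin{equation}\label{eq:sparse}
\sum_{i:\,m_i(I)\ge2}m_i(I)=2X(I)+Y(I)\le C_1c .
\end{equation}

We next use $\lambda<1/2$ to show that few windows share few symbols. Reveal the symbols in $j\le c$ given windows one by one. Each repeats an earlier one with conditional probability at most $cL/q$. For a positive integer $C_2$, the probability of at least $C_2j$ repeats is thus at most $(c^2L^2/q)^{C_2j}$. Choose a constant $C_2$ such that $n(c^2L^2/q)^{C_2}\le1/q$ for large $q$. There are at most $n^j$ choices of $j$ windows. Hence, with probability $1-o(1)$, any $j$ windows with $1\le j\le c$ have fewer than $C_2j$ repeats.

Suppose that these events hold, and fix $I$. Call window $i$ \emph{heavy} if $m_i(I)\ge\log c$. By \eqref{eq:sparse}, the number of heavy windows is $j\le C_1c/\log c\le c$. Among their positions with a symbol in $I$, at most $c$ are not repeats. So $\sum_{i\text{ heavy}}m_i(I)\le c+C_2j$. Active windows have $m_i(I)\le c$, and $\log(m!)\le m\log m$. Using \eqref{eq:sparse} for the windows that are not heavy, we get
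\[
\sum_{i\text{ active}}\log\big(m_i(I)!\big)\le(c+C_2j)\log c+C_1c\log\log c=(1+o(1))\,c\log c,
\]
uniformly in $I$. The claim follows from \eqref{eq:entropy} and Lemma~\ref{lem:count}.
\end{proof}

To attain the constant $1/2$, we let almost every symbol of a coloring serve two of its occurrences at once. Fix an integer $b$ with $1\le b<c/2$, and put $s=c-2b$. A \emph{job} is a pair $(a,P)$, where $a$ is a symbol and $P$ is a set of at most $b$ symbols, called a \emph{packet}. A coloring \emph{performs} the job if it contains $\{a\}\cup P$.

\begin{lemma}\label{lem:jobs}
\begin{enumerate}
\item A set of $J$ jobs that uses at most $N$ packets can be performed with at most $J/s+N$ colorings.
\item Suppose that two sets of jobs use at most $N$ and $N'$ packets, respectively, and that each symbol $a$ is the first component of at most $f_a$ jobs in each set. Then both sets can be performed with a total of at most
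\[
\frac1s\Big(\sum_af_a+\sqrt{qcNN'}\Big)+N+N'
\]
colorings.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1), add to each packet the symbols of its jobs, $s$ at a time.

For 2), suppose that there are packets $P,P'$ and $s$ symbols $a$ such that $(a,P)$ remains in the first set and $(a,P')$ remains in the second. Use the coloring formed by $P$, $P'$ and these symbols, and remove these $2s$ jobs. Repeat for as long as possible. Let $d_a$ be the number of steps in which $a$ was one of the $s$ symbols, and let $u_a$ and $v_a$ be the numbers of its jobs left in the two sets. Since no further step is possible, $\sum_au_av_a\le sNN'\le cNN'$. Moreover, $d_a+\max\{u_a,v_a\}\le f_a$. By the Cauchy--Schwarz inequality,
\[
\sum_a(d_a+u_a+v_a)\le\sum_af_a+\sum_a\sqrt{u_av_a}\le\sum_af_a+\sqrt{qcNN'} .
\]
We have used $\sum_ad_a/s$ colorings, and we apply 1) to the remaining jobs.
\end{proof}

In the strategy below, each entry descends a search structure built from nested random sets of symbols, as in a skip list \cite{pugh}. The upper levels have few packets and the lower levels have many. Lemma~\ref{lem:jobs} is efficient only when $NN'$ is small. We therefore delay some occurrences of each symbol, so that they are near the top while others are near the bottom.

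\begin{theorem}\label{thm:sharp}
Under the assumptions \eqref{eq:regime},
\[
\trd(n,q,c)=\Big(\min\Big\{\frac12,\,2-\alpha\Big\}+o(1)\Big)\frac{n\log q}{c\log c}.
\]
\end{theorem}
\begin{proof}
Fix $0<\gamma'<\gamma$. By Proposition~\ref{prop:sharplower}, a strategy that never errs stops within $\gamma'\Lambda$ colorings with probability $o(1)$ on a uniformly random input. This proves the lower bound.

For the upper bound, fix any $\bfx\in\A_q^n$. All estimates below are uniform in $\bfx$. Let $k=c/\log c$ and $b=\floor{c/\sqrt{\log c}}$. Then $k=o(b)$, $s=(1-o(1))c$ and $\log k=(1-o(1))\log c$. Put $\theta_i=k^i/q$. Let $T$ and $i_0$ be the largest integers with $\theta_T\le1/c$ and $\theta_{i_0}\le n/q^2$. For large $q$ we have $0\le i_0\le T$, $\theta_T\ge c^{-2}$, and
\[
T=(1+o(1))\frac{\log q}{\log c}\to\infty,\qquad T-i_0=(2-\alpha+o(1))\,T .
\]
Give each symbol an independent uniform label in $[0,1]$, and let $R_i$ be the set of symbols with label at most $\theta_i$, for $0\le i\le T$. The entries with symbols in $R_i$ cut $\bfx$ into \emph{gaps of level $i$}. An entry is \emph{free} if its symbol is not in $R_T$. A free entry is \emph{located at level $i$} once we know which gap of level $i$ contains it. The strategy has four steps.

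\emph{Step 1: sort the entries that are not free.} They form at most $q$ sorted lists, and their expected number is at most $n/c$. By Corollary~\ref{cor:merge}, the expected cost is $O((1+n/c^2)T)=o(\Lambda)$.

\emph{Step 2: locate all free entries at level $i_0$.} We cover $R_{i_0}\times\A_q$ by (a). Since $\E|R_{i_0}|\le n/q$, the expected cost is $O(Q+n/c^2)=o(\Lambda)$. This also locates the free entries at level $0$.

\emph{Step 3: locate all free entries at level $T$.} For $i<T$, the \emph{pivots} of a gap of level $i$ are the symbols of $R_{i+1}$ that occur in it. They are known from Step~1. Cut the pivots of each gap into one \emph{main} packet, possibly empty, and as few \emph{extra} packets as possible. A gap with $m$ pivots has at most $m/b$ extra packets. If a free entry with symbol $a$ is located at level $i$, performing the jobs $(a,P)$ for all packets $P$ of its gap locates it at level $i+1$. We call these jobs main or extra according to their packets.

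Let $N_i$ be the number of packets of level $i$. Counting gaps and entries with symbols in $R_{i+1}$ gives
\begin{equation}\label{eq:packets}
\E N_i\le1+n\theta_i+n\theta_{i+1}/b\le3n\theta_i,\qquad\text{and so}\qquad\sum_{i<T}\E N_i\le3n/c .
\end{equation}
Next, fix an entry with symbol $a$, condition on it being free, and fix a level $i<T$. List the symbols other than $a$ to its right in order of first appearance, and stop at the first one in $R_i$. The expected number of symbols of $R_{i+1}$ met before stopping is at most $\sum_{j\ge0}(1-\theta_i)^j\theta_{i+1}=k$. The same holds to the left. Hence the expected number of extra jobs, over all entries and levels, is at most
\begin{equation}\label{eq:extra}
2knT/b=o(nT).
\end{equation}

If $\alpha\ge3/2$, we move all free entries together from level $i_0$ to level $T$, one level at a time, by part 1) of Lemma~\ref{lem:jobs}. By \eqref{eq:packets} and \eqref{eq:extra}, the expected cost is at most $(T-i_0)n/s+o(\Lambda)=(2-\alpha+o(1))\Lambda$.

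If $\alpha<3/2$, we start from level $0$. Fix an even integer $H\ge4$, and let $K=H^2$ and $\Delta=\ceil{T/H}$. Put the free entry $(a,j)$ in \emph{class} $j\bmod K$. A class has at most $f_a=n_a/K+1$ entries with symbol $a$. Since $n/q\to\infty$,
\[
\sum_af_a=\frac nK+q=(1+o(1))\frac nK .
\]
At time $\tau=0,1,\dots$, class $\kappa\in\{0,\dots,K-1\}$ moves from level $i=\tau-\kappa\Delta$ to level $i+1$, provided that $0\le i<T$. All classes reach level $T$ within $(H+K)\Delta$ time steps.

Consider a time $\tau$, and let $r=\tau\bmod\Delta$. The classes that move are at distinct levels of the form $r+\sigma\Delta$ with $0\le\sigma\le H-1$. For $\sigma\le H-3$ we pair the index $\sigma$ with $H-3-\sigma$, and we leave the last two indices single. This gives $H/2+1$ \emph{batches}, each with at most two moving classes. We perform the main jobs of a batch by part 2) of Lemma~\ref{lem:jobs} if it has two moving classes, and by part 1) otherwise. The extra jobs of each class are performed by part 1).

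Paired levels $i,i'$ satisfy $i+i'<(H-1)\Delta\le T+H-\Delta$. Therefore
\[
qc\,\theta_i\theta_{i'}=\frac{c\,k^{i+i'}}{q}\le c\,\theta_Tk^{H-\Delta}\le k^{H-\Delta}.
\]
As $\Delta\to\infty$, the Cauchy--Schwarz inequality and \eqref{eq:packets} give
\[
\E\sqrt{qcN_iN_{i'}}\le\sqrt{qc\,\E N_i\,\E N_{i'}}\le3nk^{(H-\Delta)/2}=o(n).
\]
Apart from the additive terms $N_i$, the main jobs of a batch thus cost at most $(1+o(1))n/(Kc)$ colorings in expectation. Each term $N_i$ is paid at most $2K$ times in total. By \eqref{eq:packets} and \eqref{eq:extra}, these terms and the extra jobs contribute $o(\Lambda)$. The expected cost of Step~3 is therefore at most
\[
(H+K)\Delta\Big(\frac H2+1\Big)\frac{(1+o(1))\,n}{Kc}+o(\Lambda)
=\Big(\Big(1+\frac1H\Big)\Big(\frac12+\frac1H\Big)+o(1)\Big)\Lambda .
\]

\emph{Step 4: sort each gap of level $T$.} Let $W=\ceil{4c^2\ln q}$. The first $W$ distinct symbols from a given position onward, if there are that many, all avoid $R_T$ with probability at most $e^{-\theta_TW}\le q^{-4}$. Since $n\le q^2$, with probability at least $1-q^{-2}$ every gap has at most $W$ distinct symbols, and so consists of at most $W$ sorted lists. Corollary~\ref{cor:merge} then sorts all gaps with $O\big(\frac nc(1+\log\log q/\log c)\big)=o(\Lambda)$ colorings. Otherwise we apply it with $q$ lists per gap, at cost $O(\Lambda)$. The expected cost is $o(\Lambda)$.

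After Step~4 the sequence is known with certainty. Since $H$ can be chosen arbitrarily large, the upper bound follows.
\end{proof}

The assumption $n/q\to\infty$ cannot simply be dropped. For $n=q$, a coloring has at most $c!$ outputs on the permutations of $\A_q$. Hence $\trd(q,q,c)\ge\log(q!)/\log(c!)=(1+o(1))\Lambda$, which is twice the value that the formula would give.

\section{Conclusion}
We studied how far the covering-design bound of \cite{bwy} can be improved by choosing colorings adaptively. For all $2\le c\le q\le n$, the optimal number of colorings has the order given in \eqref{eq:F}. Neither randomization nor allowing failure on half of the inputs changes this order. Covering designs are optimal up to a constant factor exactly when $n=\Omega(q^2\min\{1,\log(2q/c)/c\})$. Under \eqref{eq:regime}, the leading constant for randomized strategies is $\min\{1/2,2-\alpha\}$.

Two cases of Problem~\ref{p:constant} seem the most natural to settle next. We do not know whether a deterministic strategy attains the constant $1/2$ in Theorem~\ref{thm:sharp} for $\alpha<3/2$. For $c=2$, we do not know whether the lower bound of Theorem~\ref{thm:two} is asymptotically tight when $n=q^\alpha$ with $1<\alpha<3/2$.

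\end{document}
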